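\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sign}{\mathrm{sign}}

\title{Efficient Testable Learning of Polynomial Threshold Functions\\ with Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
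\maketitle

\begin{abstract}
We give a fully polynomial-time tester-learner for polynomial threshold functions (PTFs) of any constant degree $k$ under adversarial label noise. Whenever it accepts, it outputs a degree-$k$ PTF with error $\opt\cdot\polylog(1/\opt)+\eps$. One algorithm accepts the Gaussian distribution, the uniform distribution on the hypercube, and their images under unknown polynomial maps of constant degree. A second handles Gaussian-smoothed log-concave marginals. Earlier tester-learners for general PTFs of degree two, or even for halfspaces on the hypercube, needed time exponential in $1/\eps$. The main ingredient is a dimension-free outlier removal theorem: every subset of the hypercube of density $m$ has a core, containing almost all of it, on which low-degree polynomials are certifiably hypercontractive with constant $\polylog(1/m)$.
\end{abstract}

\section{Introduction}

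A degree-$k$ polynomial threshold function (PTF) labels a point $x\in\R^d$ by $\sign(p(x))$, where $p$ is a real polynomial of degree at most $k$ and $\sign(0)=1$. Halfspaces are the case $k=1$. With clean labels, linear programming learns PTFs under every distribution. With adversarial labels, even halfspaces are hard to learn weakly~\cite{Dan16}, so efficient algorithms make assumptions about the distribution of $x$. Such assumptions typically cannot be verified from polynomially many samples. Rubinfeld and Vasilyan proposed that a learner should itself check whatever it needs. We use the version of their model that allows a family of marginals~\cite{GKSV23}.

\begin{definition}[Testable Learning~\cite{RV23,GKSV23}]
A tester-learner draws i.i.d.\ examples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$. It either rejects, or accepts and outputs a hypothesis. Let $\opt$ be the infimum of the 0-1 error under $D$ over a class $\mathcal C$. The algorithm learns $\mathcal C$ with respect to a family $\mathcal D$, with error $f(\opt)+\eps$ and failure probability $\tau$, if:
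\begin{itemize}
\item (Completeness) When the $x$-marginal of $D$ lies in $\mathcal D$, it rejects with probability at most $\tau$.
\item (Soundness) For every $D$, it outputs a hypothesis of error above $f(\opt)+\eps$ with probability at most $\tau$.
\end{itemize}
It is \emph{proper} if its hypotheses belong to $\mathcal C$.
\end{definition}

Moment matching gives error $\opt+\eps$ in time $d^{\poly(1/\eps)}$ for halfspaces under the Gaussian and on the hypercube~\cite{RV23,GKK23}, and for constant-degree PTFs under the Gaussian~\cite{STW24}. Diakonikolas, Kane, Kontonis, Liu and Zarifis~\cite{DKKLZ23} showed that time $\poly(d/\eps)$ suffices for error $O(\opt)+\eps$, for homogeneous halfspaces under the Gaussian; see also the concurrent work~\cite{GKSV24}. This was extended to families of marginals with a Poincar\'e inequality~\cite{GKSV23}. For general halfspaces, \cite{DKLZ24} obtained error $\widetilde O(\sqrt{\opt})+\eps$ under the Gaussian, and \cite{DKM26} obtained $\widetilde O(\opt)+\eps$ under any fixed log-concave marginal.

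These fully polynomial algorithms concern linear classifiers and continuous marginals. They exploit the fact that a Gaussian or log-concave distribution stays well behaved near a hyperplane. That fails near a curved decision boundary~\cite{DKKLZ24}, and it fails on the hypercube. We therefore ask:
\begin{center}
\emph{Can nonlinear classifiers be testably learned to near-optimal error in fully polynomial time?\\ Can this be done for discrete marginals?}
\end{center}

\paragraph{Main Results}
The answer to both questions is yes, for PTFs of every constant degree and the following family of marginals.

\begin{definition}[Polynomial Source]
A \emph{degree-$r$ source} on $\R^d$ is the law of $f(z)$, where $z$ is uniform on $\{\pm1\}^n$ for some $n$ and each coordinate of $f$ is a polynomial of degree at most $r$. Weak limits of such laws are also degree-$r$ sources.
\end{definition}

The uniform distribution on $\{\pm1\}^d$, every Gaussian, and the uniform distribution on any parallelepiped are degree-$1$ sources. Any degree-$r$ polynomial map of independent Gaussians and bits is a degree-$r$ source. For example, products of exponential or Laplace laws have $r=2$. Our algorithm is told neither $f$ nor $n$.

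\begin{theorem}[Testable Learning of PTFs]\label{thm:main}
Let $k,r\ge1$ and $\eps,\tau\in(0,1)$. There is a proper tester-learner for degree-$k$ PTFs on $\R^d$, with respect to all degree-$r$ sources of precision $b$, with failure probability $\tau$ and error
\[
\opt\cdot\big(2kr\ln(e/\opt)\big)^{O(kr)}+\eps .
\]
Its running time is $\poly\big((d+1)^k,(kr)^{kr},1/\eps,b,\log(1/\tau)\big)$.
\end{theorem}

The precision $b$ is the bit length of an example, or an analogous quantity for real-valued data (Section~\ref{sec:prelim}). It is polynomially bounded for the hypercube and for the standard Gaussian.

Our second result covers log-concave marginals after Gaussian smoothing. Recall that $\mu_0$ has Poincar\'e constant at most $1$ if $\mathrm{Var}_{\mu_0}[h]\le\E_{\mu_0}\|\nabla h\|^2$ for all smooth $h$.

\begin{theorem}[Smoothed Log-Concave Marginals]\label{thm:smooth}
Let $\mu_0$ be log-concave on $\R^d$ with Poincar\'e constant at most $1$. Let $\mu=\mu_0*\mathcal N(0,\sigma^2I)$ with $\sigma\in(0,1]$. Given a sampler for $\mu_0$, there is a proper tester-learner for degree-$k$ PTFs with respect to $\mu$ that has error
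\[
\opt\cdot\big(2k\ln(e/\opt)/\sigma\big)^{O(k)}+\eps
\]
and runs in time $(2dk/(\eps\sigma))^{O(k)}\polylog(1/\tau)$.
\end{theorem}

By the recently announced proofs of the Kannan--Lov\'asz--Simonovits conjecture (see~\cite{BKL26}), every isotropic log-concave distribution meets the hypothesis after scaling by an absolute constant. Our proofs do not use this.

Polylogarithmic loss is weaker than the constant factor that \cite{DKKLZ23} achieves in its special case. At the generality of Theorem~\ref{thm:main}, some loss is necessary. Under the randomized Exponential Time Hypothesis, no proper polynomial-time learner achieves a constant factor (Proposition~\ref{prop:hard}). We do not settle whether an improper tester-learner can. We also do not cover log-concave marginals without smoothing.

\paragraph{Prior Work}
To our knowledge, no fully polynomial tester-learner with error $\opt^{\Omega(1)}+\eps$ was known for degree-$2$ PTFs under the Gaussian, or for halfspaces on the hypercube. Our guarantees are also stronger than those published for learners with no tester. For Gaussian PTFs, \cite{DKKLZ24} gives an improper learner with error $O(\opt^{1-c})+\eps$ for each fixed $c>0$. For log-concave marginals with known moments, \cite{DKS18} gives error $\opt^{\Omega(1/k)}+\eps$. For halfspaces on the hypercube, \cite{CKSV25} gives error $\opt^{\Omega(1)}+\eps$. The recent work~\cite{DIM26} improves this to $\widetilde O(\opt)+\eps$, improperly in polynomial time and properly in quasi-polynomial time.

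\subsection{Overview of Techniques}

\paragraph{Cutting Planes from Mistakes}
Let $\phi(x)$ be the vector of monomials. Suppose that the current polynomial $p$ errs on a set $A$ of mass $m\gg\opt$. The average $c$ of $y\phi(x)$ over any subset of $A$ satisfies $c\cdot p\le0$. We want $c\cdot p^*>0$ for an optimal $p^*$, so that $c$ can be passed to the ellipsoid method. The obstacle is that a few noisy points may carry most of the magnitude of $p^*$. An inequality $\E[q^4]\le\kappa\,\E[q^2]^2$ on the subset, valid for all degree-$k$ polynomials $q$, excludes this when $m\gg\kappa\cdot\opt$.

Our tester looks for a large subset of $A$ on which this inequality has a sum-of-squares certificate. Soundness then needs no distributional assumption. As in~\cite{DKKLZ23}, the test depends on the labels. Combining outlier removal with perceptron or ellipsoid steps goes back to~\cite{BFKV98,Coh97}. Certifiable hypercontractivity was used for robust estimation in~\cite{KSS18} and for testable learning in~\cite{GKSV23}. The moments of the set of mistakes are also central to~\cite{DIM26}.

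\paragraph{Outlier Removal on Small Subcubes}
The real work is to show that such a subset exists with $\kappa=\polylog(1/m)$. Classical outlier removal~\cite{BFKV98,DV04} deletes points of high leverage, and loses a factor of at least the dimension of the space of polynomials. We measure leverage locally instead. Hash the input bits into $\ell=\polylog(1/m)$ buckets and flip each bucket as a block. Subcubes of this kind are used for local correction in~\cite{ABPSS24}. On one of them, low-degree polynomials form a space of only polylogarithmic dimension.

After we delete the points of high local leverage, $q^2$ at each remaining point is bounded in terms of its average over a random subcube through that point. Two random points of a subcube are only about $\ell^{-1/2}$-correlated. So $q^2$, restricted to the remaining set, must have substantial Fourier weight in constant degree. The hypercontractivity of that part has a sum-of-squares proof~\cite{BBHKSZ12}, and this yields the certificate.

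\paragraph{Smoothed Marginals}
A smoothed marginal is a mixture of Gaussians, and each of these contains subcubes. By concentration of measure, a set of mass $\zeta$ has mass at least $\exp(-O(\log^2(1/\zeta)/\sigma^2))$ in most components. That is enough for a subcube of polylogarithmic dimension to hit it. Here the algorithm samples the subcubes itself, and moment matching takes the place of the certificate.

\subsection{Preliminaries}\label{sec:prelim}

Let $N=\binom{d+k}{k}$. We identify a polynomial of degree at most $k$ with a vector $p\in\R^N$, so that $p(x)=p\cdot\phi(x)$. We write $\err_D(p)$ and $\err_S(p)$ for the error of $\sign(p)$ on $D$ and on a sample $S$. We write $S_p$ for the multiset of its mistakes in $S$. Multisets are identified with their uniform distributions. The letter $C$ denotes large absolute constants.

It suffices to prove both theorems with $\tau=1/10$. To amplify, make $O(\log(1/\tau))$ runs, accept if at least half do, and choose among their hypotheses with a validation sample.

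\paragraph{Precision}
In the \emph{bit model}, examples are rational vectors of at most $b$ bits. In the \emph{real model}, examples are arbitrary and arithmetic has unit cost. There, a marginal has precision $b$ if $\E\|x\|^2\le2^b$ and $\Pr[|p(x)|<2^{-b}\|p\|]\le\eps/20$ for all $p$. This condition is used only for completeness. By Fact~\ref{fact:cw}, the standard Gaussian has precision $\poly(N)\log(2/\eps)$. Theorem~\ref{thm:main} holds in both models. Theorem~\ref{thm:smooth} is in the real model.

\paragraph{Certificates}
For polynomials $P,Q$ in the variables $p\in\R^N$, write $P\preceq Q$ if $Q-P$ is a sum of squares. If $0\preceq P\preceq Q$ and $0\preceq P'\preceq Q'$, then $PP'\preceq QQ'$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $p$ of degree at most $16$ that satisfies $\pE[1]=1$ and is nonnegative on squares. It obeys $(\pE P)^2\le\pE P^2$. Evaluation at a point is an example.

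For a finite measure $\nu$, let $M_j^\nu(p)=\int p(x)^j\,d\nu$. We call $\nu$ \emph{$\Gamma$-certified} if every pseudo-expectation satisfies
\[
\pE\big[M_4^\nu\big]\le\Gamma\cdot\pE\big[(M_2^\nu)^8\big]^{1/4}.
\]
In that case $M_4^\nu(p)\le\Gamma M_2^\nu(p)^2$ for all $p$, and $c\nu$ is $(\Gamma/c)$-certified for $c>0$.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that $\nu$ is $\Gamma$-certified, $\nu'\le\nu$, and $\nu-\nu'$ has mass at most $1/(4\Gamma)$. Then $M_2^\nu\preceq2M_2^{\nu'}$, and $\nu'$ is $4\Gamma$-certified.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $M_2^{\nu-\nu'}(p)\le(M_4^\nu(p)/(4\Gamma))^{1/2}\le M_2^\nu(p)/2$. A nonnegative quadratic form is a sum of squares, which gives the first claim. The second follows because $M_4^{\nu'}\preceq M_4^\nu$.
\end{proof}

We use three standard results. For $F:\{\pm1\}^n\to\R$, let $F^{=j}$ be the degree-$j$ part of its Fourier expansion. Norms on the cube refer to the uniform distribution.

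\begin{fact}[Hypercontractivity~\cite{OD14,BBHKSZ12}]\label{fact:hyp}
\begin{enumerate}
\item[(a)] For $\rho\in[0,1]$, $\sum_j\rho^j\|F^{=j}\|_2^2\le\|F\|_{1+\rho}^2$. The same holds for Hermite expansions in Gaussian space.
\item[(b)] If $H$ has degree at most $t$ and $q\ge2$, then $\|H\|_q\le q^{t/2}e^t\|H\|_1$.
\item[(c)] For $g$ of degree at most $t$, the expression $9^t\E[g^2]^2-\E[g^4]$ is a sum of squares of polynomials in the Fourier coefficients of $g$.
\end{enumerate}
\end{fact}

\begin{fact}[VC Theory~\cite{VW96}]\label{fact:vc}
A class $\mathcal A$ of sets of VC dimension $v\ge1$ has a $\delta$-cover in $L^1(D)$ of size $(2/\delta)^{O(v)}$. For $h\in L^2(D)$ and an i.i.d.\ sample $S$,
\[
\E\sup_{A\in\mathcal A}\big|\E_S[\one_Ah]-\E_D[\one_Ah]\big|\le C\|h\|_2\sqrt{v/|S|}.
\]
\end{fact}

We apply this only to Boolean combinations of the label and $O(1)$ polynomial inequalities of degree at most $2k$. These have $v=O(N^2)$.

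\begin{fact}[Ellipsoid Method~\cite{GLS88}]\label{fact:ell}
Given $\rho\in(0,1)$, the ellipsoid method proposes points $p_1,p_2,\ldots\in\R^N$ and receives a nonzero vector $c_t$ in reply to each $p_t$. Each round takes polynomial time. After $\poly(N,\log(1/\rho))$ rounds, the set $\{q:\|q\|\le1,\ c_t\cdot q\ge c_t\cdot p_t\text{ for all }t\}$ contains no ball of radius $\rho$.
\end{fact}

\section{Dimension-Free Outlier Removal}

In this section we show that any part of a polynomial source becomes certifiably hypercontractive once a small fraction of it is discarded. Put
\[
s=kr,\qquad L=L(m)=\lceil2000\,s\ln(6/m)\rceil\quad\text{for } m\in(0,2].
\]

\begin{proposition}[Hypercontractive Core]\label{prop:core}
Let $\mu$ be a degree-$r$ source, and let $\nu\le\mu$ be a measure of mass less than $m$. There is an $(L^{74s}/m)$-certified measure $\nu'\le\nu$ such that $\nu-\nu'$ has mass at most $m/100$.
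\end{proposition}

The constant $74$ is not optimized, but the exponent must grow with the degree. Restrict the cube to the points where exactly $k$ of the first $t$ coordinates equal $-1$. This set has mass at least $2^{-t}$. On it, the indicator of each of the $\binom tk$ patterns is a polynomial of degree $k$. So every large subset of it has hypercontractivity constant $\Omega(\binom tk)$.

We start with a bound on online leverage scores, of a kind known from the streaming literature~\cite{CMP16,WY22}. Throughout, $0/0=0$.

\begin{lemma}\label{lem:lev}
Let $v_1,\dots,v_T\in\{\pm1\}^J$, and let $\lambda_t=\sup_{a\in\R^J}(a\cdot v_t)^2/\sum_{i\le t}(a\cdot v_i)^2$. Then $\sum_t\lambda_t\le J(1+\ln(TJ))$.
\end{lemma}
\begin{proof}
Let $\pi_t$ be the product of the nonzero eigenvalues of $\sum_{i\le t}v_iv_i^\top$, with $\pi_0=1$. If $v_t$ lies in the span of the earlier vectors, the matrix determinant lemma gives $\pi_{t-1}=(1-\lambda_t)\pi_t$. Hence $\pi_t\ge e^{\lambda_t}\pi_{t-1}$.

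Otherwise $\lambda_t=1$, and $\pi_t/\pi_{t-1}$ is the squared distance from $v_t$ to that span. This case occurs at most $J$ times. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Thus the steps of the first kind contribute at most $\ln\pi_T\le J\ln(TJ)$.
\end{proof}

For the next two lemmas, fix a degree-$r$ map $f:\{\pm1\}^n\to\R^d$ and abbreviate $p(f(z))$ to $p(z)$. This quantity is linear in $p$ and has degree at most $s$ in $z$. Set
\[
\ell=L^6,\qquad\Lambda=L^{14s}/m .
\]
Given $h:[n]\to[\ell]$, let $u\in\{\pm1\}^\ell$ act on the cube by $z_i\mapsto z_iu_{h(i)}$. Let $O_h(z)$ be the orbit of $z$. All orbits have the same size $o_h=2^{|h([n])|}$. Let $K_hF(z)$ be the average of $F$ over $O_h(z)$, and let $K=\E_hK_h$ for a uniformly random $h$.

\begin{lemma}[Local Outlier Removal]\label{lem:local}
Every $A\subseteq\{\pm1\}^n$ has a subset $A'$ with $\Pr[A\setminus A']\le m/100$ and the following property. For every $p$, the function $F(z)=\one_{A'}(z)\,p(z)^2$ satisfies
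\begin{equation}\label{eq:dom}
F(z)\le\Lambda\cdot KF(z)\qquad\text{for all } z .
\end{equation}
\end{lemma}
\begin{proof}
For $z\in B\subseteq A$, define
\[
\lambda_h(z,B)=\sup_p\frac{p(z)^2}{\sum_{z'\in B\cap O_h(z)}p(z')^2}.
\]
Start from $B=A$. While some $z\in B$ has $\E_h[o_h\lambda_h(z,B)]>\Lambda$, delete it. Let $B_z$ be the set just before $z$ is deleted, and let $A'$ be the final set.

Fix $h$ and an orbit $O$, and identify $O$ with a cube of dimension at most $\ell$. On $O$, each $p$ is a linear combination of the multilinear monomials of degree at most $s$. There are $J\le\min\{(\ell+1)^s,2^\ell\}$ of these. List the deleted points of $O$ in reverse order of deletion. Then $B_z$ contains $z$ and all points listed before it. So Lemma~\ref{lem:lev}, applied to their monomial vectors, gives
\[
\sum_{z\in O\cap(A\setminus A')}\lambda_h(z,B_z)\le2(\ell+1)^{s+1}\le L^{13s}.
\]
Multiply by $o_h$, sum over the $2^n/o_h$ orbits, and average over $h$. This yields $\Lambda|A\setminus A'|\le2^nL^{13s}$, so $\Pr[A\setminus A']\le m/100$.

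Now suppose $F(z)>0$. For every $h$ we have $K_hF(z)\ge F(z)/(o_h\lambda_h(z,A'))$. Jensen's inequality and the stopping rule give $KF(z)\ge F(z)/\Lambda$.
\end{proof}

\begin{lemma}[From Local Bounds to a Certificate]\label{lem:cert}
Suppose that $\Pr[A']\le m$ and that \eqref{eq:dom} holds for every $p$. Then the image under $f$ of the uniform measure restricted to $A'$ is $(L^{74s}/m)$-certified.
\end{lemma}
\begin{proof}
Let $t=15s$ and $g=\sum_{j\le t}F^{=j}$. Each value $F(z)$ or $g(z)$ is a quadratic form in $p$. Consider the following sums of squares in $p$, where expectations are over $z$:
\[
Z=\E[F],\quad Y=\E[F^2],\quad X=\E[g^2]=\E[Fg],\quad V=\E[Fg^2],\quad U=\E[\one_{A'}g^4].
\]
Here $Z$ and $Y$ are the moments $M_2$ and $M_4$ of the measure in question.

\emph{Step 1: $Y\preceq2\Lambda X$.}
Both $F(z)$ and $\Lambda KF(z)-F(z)$ are nonnegative quadratic forms in $p$. Multiplying them and averaging over $z$ gives $Y\preceq\Lambda\langle F,KF\rangle$.

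For fixed $u$ and random $h$, the signs $u_{h(i)}$ are independent with mean $\rho(u)=\frac1\ell\sum_ju_j$. So $K$ acts on degree $j$ as multiplication by $\E_u[\rho(u)^j]$. By Hoeffding's inequality this is at most $L^{-2j}+2e^{-L^2/2}$.

Let $G$ be any real function supported on $A'$. Fact~\ref{fact:hyp}(a), H\"older's inequality and $L\ge\ln(1/m)$ give
\[
\sum_jL^{-j}\|G^{=j}\|_2^2\le\|G\|_{1+1/L}^2\le m^{1-2/L}\|G\|_2^2\le e^2m\|G\|_2^2 .
\]
Therefore
\[
\Lambda\langle G,KG\rangle\le\Lambda\sum_{j\le t}\|G^{=j}\|_2^2+\Lambda\big(e^2mL^{-t}+2e^{-L^2/2}\big)\|G\|_2^2 .
\]
The last coefficient is at most $e^2L^{-s}+2L^{14s}e^{L-L^2/2}\le1/2$. This is an inequality between quadratic forms in $G$, so the difference of its sides is a sum of squares. Substituting $G=F$ gives $Y\preceq\Lambda X+Y/2$.

\emph{Step 2: $X^4\preceq Z^2YU$.}
For independent $z,z'$ we have
\[
ZV-X^2=\tfrac12\,\E\big[F(z)F(z')(g(z)-g(z'))^2\big]\succeq0 .
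\]
Lagrange's identity for the functions $F$ and $\one_{A'}g^2$ gives $V^2\preceq YU$. Hence $X^4\preceq Z^2V^2\preceq Z^2YU$. These polynomials have degree $16$ in $p$.

\emph{Step 3: bounding $U$.}
Fix a pseudo-expectation, and let $H(z)=\pE[Z^2Yg(z)^4]$. This is a nonnegative function of degree at most $4t$ in $z$. H\"older's inequality and Fact~\ref{fact:hyp}(b) give
\[
\pE[Z^2YU]=\E[\one_{A'}H]\le m^{1-1/L}\|H\|_L\le e\,m\,L^{2t}e^{4t}\,\E[H].
\]
By Fact~\ref{fact:hyp}(c), $\E[H]\le9^t\,\pE[Z^2YX^2]$. Since $L\ge9e^5$, we obtain $\pE[Z^2YU]\le\beta\,\pE[Z^2YX^2]$ with $\beta=mL^{3t}$.

\emph{Step 4: cancellation.}
The three steps give $\pE[X^4]\le\pE[\alpha X^3]$, where $\alpha=2\Lambda\beta Z^2$. Also
\[
\alpha^4+3X^4-4\alpha X^3=(\alpha-X)^2\big((\alpha+X)^2+2X^2\big)\succeq0 .
\]
It follows that $\pE[X^4]\le\pE[\alpha^4]$. Using Step 1 again,
\[
\pE[Y]\le2\Lambda\,\pE[X]\le2\Lambda\,\pE[X^4]^{1/4}\le4\Lambda^2\beta\,\pE[Z^8]^{1/4}.
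\]
Finally, $4\Lambda^2\beta=4L^{73s}/m\le L^{74s}/m$.
\end{proof}

None of these bounds depends on $n$, so we can pass to limits.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Write $\nu=w\mu$ with $0\le w\le1$. Let $\mu_j\to\mu$ weakly, where $\mu_j$ is the image of a cube under a degree-$r$ map $f_j$. We claim that $\nu$ is a weak limit of measures $\nu_j\le\mu_j$, each the image of the uniform measure restricted to a subset of a cube.

If $w$ is continuous, then $w\mu_j\to\nu$. Round $w$ down to a multiple of $2^{-j}$, and realize the rounded weight as a set using $j$ extra bits that $f_j$ ignores. For general $w$, approximate it in $L^1(\mu)$ by continuous $[0,1]$-valued functions and take a diagonal subsequence. This proves the claim.

For large $j$, the mass of $\nu_j$ is less than $m$. Lemmas~\ref{lem:local} and~\ref{lem:cert} give $(L^{74s}/m)$-certified measures $\nu'_j\le\nu_j$ that lose mass at most $m/100$. By tightness, a subsequence converges weakly to some $\nu'\le\nu$, which also loses at most $m/100$.

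By Fact~\ref{fact:hyp}(b) and the Paley--Zygmund inequality, each coordinate of $f_j$ is at least half its $L^1$ norm in absolute value with probability $\Omega_r(1)$. Tightness therefore bounds these norms uniformly in $j$. Fact~\ref{fact:hyp}(b) then bounds every moment of $\mu_j$ uniformly. So the moments of $\nu'_j$ converge to those of $\nu'$. For each fixed $\pE$, the defining inequality passes to the limit.
\end{proof}

\section{Efficient Testable Learning of PTFs}

We now prove Theorem~\ref{thm:main}. Section~\ref{sec:trim} shows that the mistakes of any hypothesis contain a certified core, and that a certified subset can be found efficiently. Section~\ref{sec:alg} turns such subsets into cutting planes.

\subsection{Trimming the Set of Mistakes}\label{sec:trim}

Let $\kappa_0(m)=32L(m)^{74s}$. This is a nonincreasing function of $m$.

\begin{lemma}[Cores in the Sample]\label{lem:sample}
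Suppose that the marginal of $D$ is a degree-$r$ source, and let $S$ consist of $\poly(N,\kappa_0(\eps/2),1/\eps)$ examples. With probability $0.99$, for every $p$ with $m=\err_S(p)\ge\eps/2$, the multiset $S_p$ contains a $\kappa_0(m)$-certified multiset of size at least $0.9|S_p|$.
\end{lemma}
\begin{proof}
Let $\delta=\eps/(C\kappa_0(\eps/2))$, and fix a $\delta$-cover of the degree-$k$ PTFs under $D$. By Fact~\ref{fact:vc}, we may assume that all errors and all pairwise disagreements on $S$ are within $\delta$ of their values under $D$.

Fix $p_0$ in the cover with $m_0=\err_D(p_0)\ge\eps/4$. Apply Proposition~\ref{prop:core}, with parameter $2m_0$, to the marginal of $D$ restricted to the mistakes of $p_0$. We get a weight $w(x,y)\in[0,1]$ supported on these mistakes, with $\E_D[w]\ge0.98m_0$. The measure $\nu=wD$ is $\Gamma$-certified for $\Gamma=L(2m_0)^{74s}/(2m_0)$.

Let $\Sigma=\int\phi\phi^\top d\nu$, $\xi=(\Sigma^{+})^{1/2}\phi(x)$ and $a=\Sigma^{1/2}p$. Then $p(x)=a\cdot\xi$ holds $\nu$-almost everywhere, and $M_2^\nu(p)=\|a\|^2$. Also $\int\|\xi\|^2d\nu\le N$ and $\int\|\xi\|^4d\nu\le N^2\Gamma$. Set $w$ to zero where $\|\xi\|^2>CN^2\Gamma/\eps$. This removes mass at most $m_0/200$, and lowers the second moment by at most $\|a\|^2/4$.

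Form $B_0$ by keeping each example of $S$ independently with probability equal to its truncated weight. Let $\hat\nu$ give mass $1/|S|$ to each element of $B_0$. By Hoeffding's inequality, $\hat\nu$ has mass at least $0.97m_0$, and each entry of its second and fourth moment tensors of $\xi$ is within $1/(4N^4)$ of its mean. The failure probability is exponentially small in $|S|/\poly(N,\Gamma,1/\eps)$. So this holds for all $p_0$ at once.

It follows that $\|a\|^2\preceq2M_2^{\hat\nu}$. Moreover, $|\pE[a_ia_ja_{i'}a_{j'}]|\le\pE\|a\|^4\le\pE[\|a\|^{16}]^{1/4}$. Hence
\[
\pE\big[M_4^{\hat\nu}\big]\le(\Gamma+1)\,\pE\big[\|a\|^{16}\big]^{1/4}\le8\Gamma\,\pE\big[(M_2^{\hat\nu})^8\big]^{1/4}.
\]

Now take $p$ as in the statement, and let $p_0$ be its neighbor in the cover. Then $|m-m_0|\le2\delta$, so $2m_0\ge m$ and $\Gamma\le L(m)^{74s}/m$. Restricting $\hat\nu$ to $B=B_0\cap S_p$ removes mass at most $2\delta\le1/(32\Gamma)$. By Lemma~\ref{lem:stable}, the restriction is $32\Gamma$-certified. Its mass lies between $0.9m$ and $m$. Normalizing it proves the lemma.
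\end{proof}

To find a certified subset, we use the filtering method of robust statistics~\cite{DKKLMS16} with sum-of-squares scores.

\begin{framed}
\noindent\textbf{Algorithm 1: Trim}\\
\textbf{Input:} A multiset $A_0$ and a number $\kappa_0\ge1$.\\
\textbf{Output:} A subset of $A_0$, or a rejection.
\begin{enumerate}
\item Set $A=A_0$.
\item Find a pseudo-expectation that maximizes $\pE[M_4^A]$, up to additive error $1$, subject to $\pE[(M_2^A)^8]\le1$.
\item If $\pE[M_4^A]\le120\kappa_0^2$, return $A$.
\item Delete one element $(x,y)$ of $A$, chosen with probability proportional to $\pE[p(x)^4]$.
\item If $|A|<\frac34|A_0|$, reject. Otherwise go to Step 2.
\end{enumerate}
\end{framed}

Step 2 is a semidefinite program of size $N^{O(1)}$. To solve it, restrict $p$ to a complement of the polynomials that vanish on $A$. Choose coordinates in which $M_2^A$ is within a factor $2$ of the squared Euclidean norm. The feasible pseudo-moments are then bounded by a constant, and they contain a ball of radius $N^{-O(1)}$ around the moments of a narrow Gaussian. So a feasible, nearly optimal point can be found in polynomial time~\cite{GLS88}.

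\begin{lemma}\label{lem:trim}
If Algorithm 1 returns $A$, then $|A|\ge\frac34|A_0|$ and $\E_A[q^4]\le121\kappa_0^2\,\E_A[q^2]^2$ for all $q\in\R^N$. If $A_0$ contains a $\kappa_0$-certified multiset $B$ with $|B|\ge0.9|A_0|$, then the algorithm rejects with probability $\exp(-\Omega(|A_0|/\kappa_0))$.
\end{lemma}
\begin{proof}
The first claim holds because evaluation at any $q$ with $M_2^A(q)=1$ is feasible in Step 2.

For the second, consider an iteration before which at most $|A_0|/(10\kappa_0)$ elements of $B$ have been deleted. Lemma~\ref{lem:stable} gives $M_2^B\preceq(2|A|/|B|)M_2^A\preceq3M_2^A$. Hence $\pE[M_4^B]\le9\kappa_0$. If Step 4 is reached, it deletes an element of $B$ with probability at most
\[
\frac{9\kappa_0|B|}{120\kappa_0^2|A|}\le\frac1{10\kappa_0}.
\]
There are at most $|A_0|/4+1$ deletions. By domination by a binomial variable and Chernoff's bound, the number deleted from $B$ exceeds $|A_0|/(10\kappa_0)$ with probability $\exp(-\Omega(|A_0|/\kappa_0))$. If it does not, at most $0.2|A_0|$ elements are deleted in all, and the algorithm does not reject.
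\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

\begin{lemma}[A Valid Cut]\label{lem:cut}
Suppose that $\E_A[q^4]\le\kappa\,\E_A[q^2]^2$ and $\Pr_A[yq(x)<0]\le1/(8\kappa)$. Then $\E_A[yq(x)]\ge\frac12(\E_A[q^2]/\kappa)^{1/2}$.
\end{lemma}
\begin{proof}
We may assume $\E_A[q^2]=1$. H\"older's inequality gives $\E_A|q|\ge\kappa^{-1/2}$. It also gives $\E_A[|q|\one\{yq<0\}]\le\kappa^{1/4}(8\kappa)^{-3/4}\le\kappa^{-1/2}/4$. Subtract twice the second quantity from the first.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm 2: Testable Cutting Planes}\\
\textbf{Input:} A sample $S$, a number of rounds $T$, and a bound $W\ge1$.\\
\textbf{Output:} A degree-$k$ PTF, or a rejection.
\begin{enumerate}
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $p_t$ be the point proposed by the ellipsoid method, and let $m_t=\err_S(p_t)$. If $m_t\le\eps/2$, go to Step 2.
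\item Run Algorithm 1 on $S_{p_t}$ with $\kappa_0(m_t)$. Reject if it rejects. Otherwise call its output $A_t$.
\item In the real model, reject unless all eigenvalues of $\E_{A_t}[\phi\phi^\top]$ lie in $[1/W,W]$.
\item Let $c_t=\E_{A_t}[y\phi(x)]$. If $c_t=0$, go to Step 2. Otherwise reply with $c_t$.
\end{enumerate}
\item Accept, and output $\sign(p_t)$ for a round with the smallest $m_t$.
\end{enumerate}
\end{framed}

We state soundness in a form that also covers Section~\ref{sec:smooth}, where Step 1(b) is replaced.

\begin{lemma}[Soundness]\label{lem:sound}
Let $\kappa(\cdot)\ge1$ be nonincreasing, and let $\delta=\eps/(100\kappa(\eps/2))$. Fix $p^*\ne0$ with $\err_D(p^*)\le\opt+\delta$. Suppose that $|\err_S(p)-\err_D(p)|\le\delta$ for all $p$. Suppose also that in every round
\begin{equation}\label{eq:good}
A_t\subseteq S_{p_t},\qquad|A_t|\ge\tfrac34|S_{p_t}|,\qquad\E_{A_t}[q^4]\le\kappa(m_t)\,\E_{A_t}[q^2]^2 .
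\end{equation}
Here $q$ ranges over $\R^N$ in the bit model, and $q=p^*$ in the real model. Let $T$ be a large enough polynomial in $N$ and $b$ (bit model), or in $N$ and $\log(W\kappa(\eps/2))$ (real model). If Algorithm 2 accepts, then its output has error at most $22\kappa(\opt)\,\opt+\eps$, where the first term is read as $0$ if $\opt=0$.
\end{lemma}
\begin{proof}
Suppose that every round has $m_t>\eps/2$ and $m_t>11\kappa(m_t)\err_S(p^*)$. Then $p^*$ errs on at most a $1/(8\kappa(m_t))$ fraction of each $A_t$. We exhibit a ball inside the unit ball whose points $q$ satisfy $c_t\cdot q>0$ for all $t$.

In the bit model, add a tiny positive constant to $p^*$, so that it is nonzero on $S$ and its predictions on $S$ are unchanged. The polynomials with the same strict signs on $S$ form a nonempty open cone, defined by inequalities of $\poly(N,b)$ bits each. Its intersection with the unit ball contains a ball of radius $2^{-\poly(N,b)}$~\cite{GLS88}. Lemma~\ref{lem:cut} applies to every $q$ in the cone.

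In the real model, scale $p^*$ to norm $1/2$ and write $\bar\kappa=\kappa(\eps/2)$. Lemma~\ref{lem:cut} and Step 1(c) give $c_t\cdot p^*\ge\frac14(W\bar\kappa)^{-1/2}$ and $\|c_t\|\le W^{1/2}$. So the ball of radius $1/(8W\bar\kappa^{1/2})$ around $p^*$ works.

In particular no $c_t$ is zero, and all $T$ rounds take place. Since $A_t$ consists of mistakes of $p_t$, we have $c_t\cdot p_t\le0$. This contradicts Fact~\ref{fact:ell}.

Hence some round has $m_t\le\eps/2$, or else $\eps/2<m_t\le11\kappa(m_t)(\opt+2\delta)$. In the second case $22\kappa(m_t)\delta\le m_t/2$, so $m_t\le22\kappa(m_t)\,\opt$. Since $\kappa$ is nonincreasing and at least $1$, this implies $m_t\le22\kappa(\opt)\,\opt$. The output has error at most $m_t+\delta$ under $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=121\kappa_0^2$. Take $|S|$ to be a large enough polynomial in $N$, $\kappa(\eps/2)$, $1/\eps$ and $\log b$. Let $W=N(C2^b|S|)^{2k}$, and choose $T$ as in Lemma~\ref{lem:sound}.

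For any $D$, Fact~\ref{fact:vc} gives the required accuracy of $\err_S$ with probability $0.99$. Lemma~\ref{lem:trim} gives \eqref{eq:good} whenever the algorithm does not reject. So Lemma~\ref{lem:sound} proves soundness with the stated error.

Now suppose that the marginal is a degree-$r$ source of precision $b$. On the event of Lemma~\ref{lem:sample}, each call to Algorithm 1 rejects with probability at most $1/(100T)$, by Lemma~\ref{lem:trim}.

It remains to check Step 1(c) in the real model. By Markov's inequality, with probability $0.99$ all examples have $\|x\|^2\le100\cdot2^b|S|$. This gives the upper bound $W$. By Fact~\ref{fact:vc}, with probability $0.99$ every unit vector $p$ has $|p(x)|<2^{-b}$ on at most $\eps|S|/10$ examples. Since $|A_t|\ge3\eps|S|/8$, the smallest eigenvalue is at least $2^{-2b-1}\ge1/W$. So the algorithm accepts with probability at least $0.9$.

Finally, $\ln^s(1/\eps)\le s^s/\eps$, so $\kappa(\eps/2)\le(2s)^{O(s)}\poly(1/\eps)$. The running time follows.
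\end{proof}

\section{Smoothed Log-Concave Marginals}\label{sec:smooth}

We prove Theorem~\ref{thm:smooth} by giving a different implementation of Step 1(b) of Algorithm 2. The measure $\mu$ is log-concave, being a convolution of log-concave measures.

\begin{fact}[\cite{CW01,GM83}]\label{fact:cw}
Under a log-concave distribution, a polynomial of degree at most $k$ with $\E[p^2]=1$ satisfies $\Pr[|p|\le t]\le Ckt^{1/k}$ and $\E[p^8]\le(Ck)^{8k}$. Under a distribution with Poincar\'e constant at most $1$, a $1$-Lipschitz function $h$ satisfies $\Pr[|h-\E h|\ge t]\le Ce^{-t/C}$.
\end{fact}

By this fact and Chebyshev's inequality, $\poly(N,k^k)$ samples from $\mu$ determine the form $\E_\mu[p^2]$ within a factor $2$, with probability $0.99$. We change the basis $\phi$ accordingly. Thus, for some $H=(Ck)^{4k}$,
\[
\tfrac12\|p\|^2\le\E_\mu[p^2]\le2\|p\|^2,\qquad\E_\mu[p^8]\le H^2\|p\|^8 .
\]

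\subsection{Random Subcubes Hit Every Large Set}

Draw $x_0\sim\mu_0$ and independent standard Gaussian vectors $g_1,\dots,g_\ell$. Call this tuple $E$, and define
\[
x_E(u)=x_0+\frac{\sigma}{\sqrt\ell}\sum_ju_jg_j,\qquad u\in\{\pm1\}^\ell .
\]
Each point $x_E(u)$ has law $\mu$.

\begin{lemma}[Hitting]\label{lem:hit}
If $\mu(B)\ge\zeta$ and $\ell\ge C(\ln(e/\zeta)/\sigma)^4$, then with probability at least $3/4$ some $x_E(u)$ lies in $B$.
\end{lemma}
\begin{proof}
Write $\gamma_v=\mathcal N(v,\sigma^2I)$. The set $\{v:\gamma_v(B)\ge\zeta/2\}$ has $\mu_0$-measure at least $\zeta/2$. Apply Fact~\ref{fact:cw} to the distance from this set. With probability $0.9$, the point $x_0$ is within $O(\ln(e/\zeta))$ of some $v$ in it. Cauchy--Schwarz gives $\gamma_v(B)^2\le\gamma_{x_0}(B)\exp(\|v-x_0\|^2/\sigma^2)$. So $\beta=\gamma_{x_0}(B)$ satisfies $\ln(1/\beta)=O(\ln^2(e/\zeta)/\sigma^2)$.

Fix such an $x_0$, and let $X$ be the fraction of $u$ with $x_E(u)\in B$. Then $\E[X]=\beta$. The points $x_E(u)$ and $x_E(u')$ are Gaussians with correlation $\rho=u\cdot u'/\ell$. By Fact~\ref{fact:hyp}(a),
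\[
\E[X^2]\le\E_{u,u'}\big[\beta^{2/(1+|\rho|)}\big]\le\beta^2\,\E_{u,u'}\big[e^{2|\rho|\ln(1/\beta)}\big]\le1.1\beta^2 .
\]
The last step uses that $\sqrt\ell\rho$ is subgaussian and that $\ln(1/\beta)/\sqrt\ell$ is at most a small constant. Thus $\Pr[X>0]\ge1/1.1$, and $0.9/1.1>3/4$.
\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:smooth}}

Let $p_E\in\R^J$ be the vector of Fourier coefficients, of degree at most $k$, of the function $u\mapsto p(x_E(u))$. Here $J\le(\ell+1)^k$. We have $p(x_E(u))=p_E\cdot\chi(u)$ with $\chi(u)\in\{\pm1\}^J$. Parseval's identity gives $\E\|p_E\|^2\le2\|p\|^2$ and $\E\|p_E\|^4\le H\|p\|^4$.

For a set of mistakes of mass $m\ge\eps/2$, put
\[
a=\Big(\frac m{Ck}\Big)^{2k},\qquad\eta=\frac{a^2}H,\qquad\zeta=(m\eta)^2 .
\]
Take the smallest $\ell$ allowed by Lemma~\ref{lem:hit}. Put $Q=CJ\ln(2J/a)$ and $\kappa_1=8(J+4Q)$. Then $\kappa_1+3\le\kappa(m)$ for a nonincreasing function $\kappa(m)=(2k\ln(e/m)/\sigma)^{O(k)}$.

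The routine maintains a list $\mathcal P$ of polynomials, which determines
\[
R(x)=\eta\sum_{p\in\mathcal P}p(x)^2,\qquad P_E=\eta\sum_{p\in\mathcal P}p_Ep_E^\top,\qquad\Phi_E(q)=q_E^\top(I+P_E)^{-1}q_E .
\]
It greedily increases a log-determinant, as in $D$-optimal design.

\begin{framed}
\noindent\textbf{Algorithm 3: Trim for a Known Marginal}\\
\textbf{Input:} $A_0\subseteq S$ with $|A_0|=m|S|$, and a sampler for $\mu_0$.\\
\textbf{Output:} A subset of $A_0$, or a rejection.
\begin{enumerate}
\item Start with $\mathcal P$ empty.
\item Let $A=\{(x,y)\in A_0:R(x)\le4Q\}$ and $G(q)=\frac1{|A_0|}\sum_Aq(x)^2$. Reject if $G(q)<a\|q\|^2$ for some $q$, or if $\eta|\mathcal P|>Q$.
\item Using fresh tuples $E$, estimate the quadratic form $\E[\Phi_E(q)]$ within $a\|q\|^2$. If the estimate is at least $3$ at some $q$ with $G(q)=1$, append $q$ to $\mathcal P$ and go to Step 2.
\item Draw a fresh sample $S'$ from $\mu$. By linear programming, look for weights $w\in[0,1]^{S'}$ that vanish where $R>4Q$ and satisfy, entry by entry,
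\[
\big|\E_{S'}[w\phi^{\otimes j}]-\E_S[\one_A\phi^{\otimes j}]\big|\le\frac{ma^2}{2\kappa_1N^2}\qquad(j=2,4).
\]
Return $A$ if such weights exist. Otherwise reject.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Run Algorithm 2 in the real model, with Algorithm 3 in Step 1(b) and $W=N(Ck/\eps)^{2k}$. All sample sizes are $(2dk/(\eps\sigma))^{O(k)}$. Since $\Phi_E(q)\le\|q_E\|^2$, Chebyshev's inequality shows that all estimates in Step 3 are accurate with probability $0.99$. Assume that they are.

\emph{Few points are removed.}
Let $\Psi=\E\ln\det(I+P_E)$ and $\omega=\eta|\mathcal P|$. An appended polynomial $q$ has $\|q\|^2\le1/a$ and $\E[\Phi_E(q)]\ge2$. It raises $\Psi$ by
\[
\E\ln(1+\eta\Phi_E(q))\ge2\eta-\frac{\eta^2H}{2a^2}\ge\eta .
\]
Hence $\omega\le\Psi\le J\ln(1+\E\,\mathrm{tr}P_E)\le J\ln(1+2\omega/a)$, which forces $\omega\le Q$. So the loop runs at most $Q/\eta+1$ times, and the second test in Step 2 never rejects.

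Each appended polynomial adds $\eta|A_0|$ to the sum of $R$ over the current set $A$. A point leaves $A$ only after collecting more than $4Q$ in this way. Therefore $|A|\ge\frac34|A_0|$ throughout.

\emph{Soundness.}
Fix $p^*$ as in Lemma~\ref{lem:sound}. When Step 4 is reached, let $q=p^*/\sqrt{G(p^*)}$. Then $\|q\|^2\le1/a$ and $\E[\Phi_E(q)]\le4$. So $\Phi_E(q)\le8$ with probability at least $1/2$. For such $E$ and any $x=x_E(u)$, Cauchy--Schwarz gives
\[
q(x)^2\le\Phi_E(q)\cdot\chi(u)^\top(I+P_E)\chi(u)\le8(J+R(x)).
\]
Thus the set $B=\{x:R(x)\le4Q,\ q(x)^2>\kappa_1\}$ is hit with probability at most $1/2$. Lemma~\ref{lem:hit} gives $\mu(B)<\zeta$. Consequently $\E_\mu[\one_Bq^4]\le\sqrt\zeta\,H/a^2=m$.

Both $q$ and $B$ are fixed before $S'$ is drawn. By Chebyshev's inequality, $\E_{S'}[\one_Bq^4]\le2m$ in all rounds with probability $0.99$. Any weights allowed in Step 4 then satisfy $\E_{S'}[w(q^4-\kappa_1q^2)]\le2m$. We have $\|q\|_1^2\le N/a$, so the moment constraints give $\E_S[\one_A(q^4-\kappa_1q^2)]\le3m$. Since $G(q)=1$, this says that
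\[
\frac1{|A_0|}\sum_Aq(x)^4\le\kappa_1+3 .
\]
Hence $\E_A[q^4]\le\kappa(m)\,\E_A[q^2]^2$, which is \eqref{eq:good} for $p^*$. Fact~\ref{fact:vc} and Lemma~\ref{lem:sound} now give the error bound.

\emph{Completeness.}
Suppose that the marginal of $D$ is $\mu$. By Facts~\ref{fact:cw} and~\ref{fact:vc}, with probability $0.99$ the following holds for all $m\ge\eps/2$: every $q\ne0$ has $q(x)^2\le2a\|q\|^2$ on at most $m|S|/4$ examples. Since $|A|\ge\frac34m|S|$, we get $G(q)\ge a\|q\|^2$. So Step 2 does not reject, and the lower bound in Step 1(c) of Algorithm 2 holds. The upper bound there holds because $\E_S\|\phi\|^2\le200N$ with probability $0.99$.

Finally, $A=S\cap\mathcal R$ for the region $\mathcal R=\{(x,y):\sign(p_t(x))\ne y,\ R(x)\le4Q\}$. By Fact~\ref{fact:vc}, with probability $0.99$, for all such regions $\E_S[\one_{\mathcal R}\phi^{\otimes j}]$ is within half the tolerance of $\E_D[\one_{\mathcal R}\phi^{\otimes j}]$. Take $w(x)=\Pr_D[(x,y)\in\mathcal R\mid x]$. By Chebyshev's inequality, $\E_{S'}[w\phi^{\otimes j}]$ is equally close to the same tensor in all rounds, with probability $0.99$. So Step 4 does not reject.
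\end{proof}

\section{Hardness of a Constant Factor for Proper Learners}

A polynomial source can contain an arbitrary learning problem of polylogarithmic size. This rules out a constant factor in Theorem~\ref{thm:main}, even for halfspaces and even without a tester.

\begin{proposition}\label{prop:hard}
Assume that 3-SAT on $v$ variables has no randomized $2^{o(v)}$-time algorithm. There is a constant $r$ such that no $\poly(d,b,1/\eps)$-time algorithm properly learns halfspaces to error $O(\opt)+\eps$ under all degree-$r$ sources.
\end{proposition}
\begin{proof}
Approximating Hitting Set within some logarithmic factor is NP-hard~\cite{RS97}. Fix an integer $c\ge1$ such that the reduction produces instances with $O(v^c)$ elements and sets.

We first use the standard reduction to halfspaces (cf.~\cite{HSV95}). For an instance on the universe $[n]$, label each basis vector $e_i$ by $-1$. Label by $+1$ the indicator vector of each set, and $n+1$ copies of the origin. A hitting set of size $t$ gives a halfspace with $t$ mistakes: put weight $n$ on its elements and weight $-1$ on the rest.

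Conversely, a halfspace with $t\le n$ mistakes has a nonnegative constant term. It therefore errs on every set whose elements are all classified correctly. Its misclassified elements, together with one element from each misclassified set, form a hitting set of size at most $t$.

Call these examples $(a_j,y_j)$ for $j\le M=O(v^c)$. Let $r=2c$, and assign them distinct $r$-subsets $I_j\subseteq[T]$, where $T=O(M^{1/r})=O(\sqrt v)$. For uniform $z\in\{0,1\}^T$, put $\chi_j(z)=\prod_{i\in I_j}z_i$ and
\[
x=\Big(\sum_j\chi_j(z)a_j,\ \ M\big(\textstyle\sum_iz_i-r\big)^2+1-\sum_j\chi_j(z)\Big)\in\R^{n+1}.
\]
This is a degree-$r$ source. If $z$ is the indicator of $I_j$, then $x=(a_j,0)$, and we use the label $y_j$. For every other $z$ the last coordinate is at least $1$, and we use the label $+1$.

A large weight on the last coordinate classifies all points of the second kind correctly. So $2^T\opt$ is the size of a minimum hitting set. Running the learner with $\eps=2^{-T}$ approximates this size within a constant factor in time $2^{O(\sqrt v)}$, a contradiction.
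\end{proof}

\end{document}
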